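# HÖLDER CONTINUITY ALMOST EVERYWHERE OF SEMI-MONOTONE MULTIFUNCTIONS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Semi-monotone multifunctions were used by Bae, Kim and Tan [**4**] and by Kum [**11**, Theorem 4] as a substitute for monotone ones in variational inequalities. For compact values they are, up to sign, Donchev's relaxed one-sided Lipschitz maps with constant zero (see [**7**], [**14**]).

A monotone multifunction on an open subset of $\mathbb R^n$ is single-valued and differentiable almost everywhere, by a theorem of Mignot [**12**] (see also [**1**]). A semi-monotone one need not be single-valued anywhere, but one can still ask how fast the set $T(y)$ approaches $T(x)$ in the Hausdorff metric at a typical point $x$. Qualitative properties of this and related classes are studied in [**7**], [**8**] and [**14**]. We have found no published estimate of this rate.

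In this paper we study the rate for multifunctions with nonempty compact convex values on open convex subsets of $\mathbb R^n$, $n\ge2$, with no continuity assumed. Let $\alpha_n$ be the supremum of the numbers $\alpha$ such that every such semi-monotone multifunction is $\alpha$-Hölder at almost every point. We prove that
$$\frac1{n+1}\le\alpha_n<\frac2{n+2},\qquad \lim_{n\to\infty}n\alpha_n=2 .$$
If the values are uniformly strongly convex, the critical exponent is exactly $2/(n+2)$. Thus general convex values give a strictly smaller exponent in every dimension, although the ratio of the two exponents tends to one. We do not determine the exact value of $\alpha_n$.

Section 3 contains the estimates in fixed dimension, and Section 4 the counterexamples. The asymptotic formula is proved in Section 5, by combining volume estimates for convex bodies with an idea from parallel convex optimization.

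## 2. Preliminaries

Throughout, $n\ge2$, $d=n-1$, and $X\subset\mathbb R^n$ is nonempty, open and convex. We write $kc(\mathbb R^n)$ for the nonempty compact convex subsets of $\mathbb R^n$, $d_H$ for the Hausdorff metric, and $|A|$ for Lebesgue outer measure. The open cube with center $x$ and half-side $r$ is $Q(x,r)$. The positive constants $C,c$ may depend on $n$, except in Section 5.

A multifunction $T:X\to kc(\mathbb R^n)$ is *semi-monotone* if
$$\inf_{u\in T(x)}\langle u,y-x\rangle\le\inf_{w\in T(y)}\langle w,y-x\rangle\qquad(x,y\in X).$$
With $h(x,v)=\max_{u\in T(x)}\langle u,v\rangle$, this says that every function $s\mapsto h(x+sv,v)$ is nondecreasing.

We call $T$ *$\alpha$-Hölder at $x$* if $d_H(T(y),T(x))=O(|y-x|^\alpha)$ as $y\to x$. Its values are *uniformly strongly convex* if, for some $R$, all the functions $v\mapsto R|v|-h(x,v)$ are convex. Equivalently, each $T(x)$ is a Minkowski summand of the ball of radius $R$.

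Write $x=(t,\xi)\in\mathbb R\times\mathbb R^d$, and $v_p=(1,p)$ for $p\in\mathbb R^d$. A function $F(x,p)$ on a product of convex sets is *kinetic* if it is convex in $p$ and every function $s\mapsto F(x+sv_p,p)$ is nondecreasing. We put
$$\operatorname{osc}(A,p)=\sup_A F(\cdot,p)-\inf_A F(\cdot,p).$$

LEMMA 1. *Let $\lambda\ge\max(1,|p|_\infty)$, and let $F$ be kinetic on $Q(x_0,2\ell)\times(p+[-1/\lambda,1/\lambda]^d)$ with $|F|\le1$. For $0<\delta\le1$ and $0<r\le\ell$,*
$$|\{x\in Q(x_0,\ell):\operatorname{osc}(Q(x,r),p)>\delta\}|\le\frac{128n\lambda^3r}{\delta^2\ell}\,|Q(x_0,\ell)|.$$
*In particular, $F(\cdot,p)$ is continuous almost everywhere in $Q(x_0,\ell)$, hence measurable there.*

*Proof.* Put $\tau=64\lambda^2r/\delta$. We may assume that the displayed fraction is at most $1$, and then all points used below lie in the domain.

If $y\in Q(x,r)$ and $y'\in Q(x+\tau v_p,r)$, then $y'-y$ is a positive multiple of some $v_{p+w}$ with $|w|_\infty\le8\lambda r/\tau$. Convexity gives $|F(\cdot,p+w)-F(\cdot,p)|\le2\lambda|w|_\infty\le\delta/4$. Hence $F(y,p)\le F(y',p)+\delta/2$.

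The upper semicontinuous function $G(x)=\inf_{Q(x,r)}F(\cdot,p)$ therefore satisfies
$$G(x+\tau v_p)-G(x)\ge\max\{0,\operatorname{osc}(Q(x,r),p)-\delta/2\}.$$
The integral of the left side over $Q=Q(x_0,\ell)$ is at most $|Q\triangle(Q+\tau v_p)|\le n\lambda\tau|Q|/\ell$. Markov's inequality completes the proof.

LEMMA 2. *Let $\beta,s>0$. Suppose that every kinetic $F$ on $[-4,4]^n\times[-4,4]^d$ with $|F|\le1/8$ satisfies*
$$\Big|\Big\{x\in Q(0,1):\sup_{|p|_\infty\le1}\operatorname{osc}(Q(x,r),p)>\varepsilon\Big\}\Big|\le Cr^\beta\varepsilon^{-s}\qquad(0<r,\varepsilon<1/4).\tag{2.1}$$
*Then every semi-monotone $T:X\to kc(\mathbb R^n)$ is $\alpha$-Hölder almost everywhere for each $\alpha<\beta/s$. If the values of $T$ are uniformly strongly convex, (2.1) is needed only for those $F$ for which $|p|^2/2-F(x,p)$ is convex in $p$.*

*Proof.* Given $x_0\in X$, choose finitely many $y_i\in X$ whose convex hull contains a ball of radius $2\delta$ about $x_0$. If $|x-x_0|\le\delta$ and $u\in T(x)$, then
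$$\delta|u|\le\max_i\langle u,y_i-x\rangle\le\max_ih(y_i,y_i-x).$$
Thus $T$ is locally bounded.

After translating and dilating the variable and multiplying $T$ by a small positive constant, we can apply (2.1) to $F(x,p)=h(x,v_p)$. In the strongly convex case we also arrange $R\le1$, which makes $|p|^2/2-F$ convex in $p$. Signed permutations of the coordinates account for all $2n$ faces of $[-1,1]^n$, and
$$d_H(T(x),T(y))\le\max_{|v|_\infty=1}|h(x,v)-h(y,v)|.$$
Now take $r=2^{-k}$ and $\varepsilon=r^\alpha$, and apply the Borel–Cantelli lemma.

## 3. Hölder estimates in a fixed dimension

THEOREM 1. *Let $T:X\to kc(\mathbb R^n)$ be semi-monotone. At almost every point, $T$ is $\alpha$-Hölder for all $\alpha<1/(n+1)$. If its values are uniformly strongly convex, the same holds for all $\alpha<2/(n+2)$.*

*Proof.* Let $F$ be as in Lemma 2. The functions $F(x,\cdot)$ are uniformly Lipschitz on $[-1,1]^d$. Applying Lemma 1 at the $O(\varepsilon^{-d})$ points of a grid of mesh $c\varepsilon$ gives (2.1) with $\beta=1$ and $s=n+1$. This proves the first assertion.

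For the second, assume that $|p|^2/2-F(x,p)$ is convex in $p$. Put $N=3(2d+1)$, and fix $L\ge4$ with $384dL^{-1/2}\le1/(2N)$.

Step 1. Let $\varepsilon<1/4$ and $|p|_\infty\le2$, and set
$$\theta=\sqrt\varepsilon,\qquad r'=384dLr,\qquad\tau=\frac{r'}{2\theta},\qquad V=\{p,\ p\pm\theta e_1,\dots,p\pm\theta e_d\}.$$
We claim that $\operatorname{osc}(Q(x,r),p)\le\varepsilon$, provided that for all $p'\in V$ and $i\in\{-1,0,1\}$,
$$F(x+\tau v_{p'},p')-F(x-\tau v_{p'},p')\le\varepsilon/4,\qquad\operatorname{osc}(Q(x+i\tau v_{p'},r'),p')\le L\varepsilon.\tag{3.1}$$

Let $y\in Q(x,r)$. By (3.1), each of the three functions
$$F(x-\tau v_p,\cdot),\qquad F(y,\cdot),\qquad F(x+\tau v_p,\cdot)$$
differs from $F(x,\cdot)$ by at most $(L+1/4)\varepsilon$ on $V$. Let $f,g$ be two consecutive members of this list. Their base points differ by a positive multiple of some $v_{p+w}$ with $|w|_\infty\le6r/\tau=\theta/(32dL)$. Hence $f(p+w)\le g(p+w)$. With $\sigma_i=\operatorname{sgn}w_i$, convexity gives
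$$\begin{aligned}f(p)-g(p)&\le f(p-w)-f(p)+g(p+w)-g(p)\\&\le\sum_i\frac{|w_i|}\theta\big[f(p-\sigma_i\theta e_i)-f(p)+g(p+\sigma_i\theta e_i)-g(p)\big].\end{aligned}$$
Second differences of $F(x,\cdot)$ with step $\theta$ are at most $\varepsilon$. So each bracket is at most $(4L+2)\varepsilon$, and $f(p)-g(p)\le\varepsilon/4$. Therefore
$$F(x-\tau v_p,p)-\varepsilon/4\le F(y,p)\le F(x+\tau v_p,p)+\varepsilon/4,$$
and the claim follows from (3.1).

Step 2. We show that, for $|p|_\infty\le1$,
$$|\{x\in Q(0,1):\operatorname{osc}(Q(x,r),p)>\varepsilon\}|\le Cq,\qquad q=r\varepsilon^{-3/2}.\tag{3.2}$$

Put $r_k=(384dL)^kr$ and $\varepsilon_k=L^k\varepsilon$, and let $k_0$ be the first index with $\varepsilon_{k_0}\ge1/4$. For $k<k_0$, define $\theta_k,\tau_k$ from $r_k,\varepsilon_k$ as in Step 1. Then $\sum\theta_k\le1$ and $\tau_k/\varepsilon_k\le C(2N)^{-k}q$. We may assume $q$ so small that $\sum\tau_k\le1/2$, and then all cubes involved lie in $Q(0,3)$.

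Let $m_k$ be the supremum, over $|p|_\infty\le1+\sum_{j<k}\theta_j$, of
$$\Big|\Big\{x\in Q\Big(0,1+2\sum_{j<k}\tau_j\Big):\operatorname{osc}(Q(x,r_k),p)>\varepsilon_k\Big\}\Big|.$$
The first expression in (3.1) is nonnegative, and its integral over $Q(0,2)$ is at most $C\tau$. Hence Step 1 gives
$$m_k\le C\tau_k/\varepsilon_k+Nm_{k+1}.$$
Since $|F|\le1/8$, we have $m_{k_0}=0$. Thus $m_0\le Cq$.

Step 3. Take a grid of mesh at most $c\sqrt\varepsilon$ in $[-1,1]^d$, with $O(\varepsilon^{-d/2})$ points. If $p=\sum\lambda_ip_i$ is a convex combination of the vertices of a grid cube, then
$$0\le\sum\lambda_iF(x,p_i)-F(x,p)\le\tfrac12\sum\lambda_i|p_i-p|^2\le\varepsilon/2.$$
So an oscillation greater than $\varepsilon$ at $p$ forces one greater than $\varepsilon/2$ at a grid point. By (3.2), we obtain (2.1) with $\beta=1$ and $s=(d+3)/2=(n+2)/2$. Lemma 2 completes the proof.

REMARK. The number $\varepsilon^{-d/2}$ in Step 3 is the one familiar from Dudley's approximation of convex bodies [**9**].

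## 4. Two counterexamples

Let $Y=\partial_t+\langle p,\nabla_\xi\rangle$. We first work with three real variables $(t,y,p)$, so that $Y=\partial_t+p\,\partial_y$. A *cell* is the image of $I=(0,1)^3$ under a map
$$\Gamma(t,y,p)=(t_0+\tau t,\ y_0+\tau p_0t+\tau\theta y,\ p_0+\theta p),\qquad\tau,\theta>0.$$
Its volume is $\tau^2\theta^2$. These maps are closed under composition, with $\tau$ and $\theta$ multiplying, and
$$Y(\psi\circ\Gamma^{-1})=\tau^{-1}(Y\psi)\circ\Gamma^{-1},\qquad\partial_p(\psi\circ\Gamma^{-1})=\theta^{-1}(\partial_p\psi)\circ\Gamma^{-1}.$$

LEMMA 3. *There are $a\in(0,1)$, $\Lambda>1$ and finitely many disjoint cells $\Gamma_i(I)\subset I$ with the following properties. For a word $w$ in their indices, let $\Gamma_w$ be the corresponding composition, with parameters $\tau_w,\theta_w$. For each $k\ge0$,*
$$\sum_{|w|=k}\tau_w=\Lambda^ka^{-2k},\tag{4.1}$$
*and there is a $\varphi_k\in C_c^\infty(I)$ such that $Y\varphi_k\ge-1$ and $\partial_p^2\varphi_k\ge-1$ everywhere, while*
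$$1+Y\varphi_k\ge\frac{a^k}{\tau_w},\qquad1+\partial_p^2\varphi_k\ge\frac{a^k}{\theta_w^2}\qquad\text{on }\Gamma_w(I),\ |w|=k.\tag{4.2}$$
*Moreover, $|\varphi_k|+|\partial_p\varphi_k|\le C$ and $|\partial_y\varphi_k|\le C^k$.*

*Proof.* For $\varphi\in C_c^\infty(I)$, put $\mu=1+Y\varphi$ and $\kappa=1+\varphi_{pp}$. Integration by parts gives
$$\int_I\mu\kappa=1-\int_I\varphi_y\varphi_p.\tag{4.3}$$
Take $\varphi=c\chi\sin N(y-p)$, where $0\ne\chi\in C_c^\infty(I)$. Choosing $N$ large and then $c$ small, we get $\int_I\mu\kappa>1$ and $1/2\le\mu,\kappa\le2$.

Divide $I$ into cubes $I_l$ so small that $\sum\mu_l\kappa_l|I_l|>1$, where $\mu_l,\kappa_l$ are the infima on $I_l$. For each $l$, the cells with
$$\tau=a/\mu_l,\qquad\theta=\sqrt{a/\kappa_l},\qquad(t_0,y_0,p_0)\in\tau\mathbb Z\times\tau\theta\mathbb Z\times\theta\mathbb Z$$
tile $\mathbb R^3$ up to a null set. Those meeting $I$ have diameter $O(\sqrt a)$. Keep the ones contained in $I_l$. For each of them, $a^2\tau$ equals $\mu_l\kappa_l$ times its volume. Hence $\Lambda:=a^2\sum_i\tau_i>1$ for small $a$, and (4.1) follows.

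Put $\varphi_k=\sum_{|w|<k}a^{|w|}\varphi\circ\Gamma_w^{-1}$, so that $\varphi_0=0$. If (4.2) holds for $k$, then on a cell $\Gamma_w(I)$ with $|w|=k$,
$$1+Y\varphi_{k+1}\ge\frac{a^k}{\tau_w}\,\mu\circ\Gamma_w^{-1},\qquad1+\partial_p^2\varphi_{k+1}\ge\frac{a^k}{\theta_w^2}\,\kappa\circ\Gamma_w^{-1}.$$
Off these cells, $\varphi_{k+1}=\varphi_k$. All the lower bounds follow by induction. The bounds on $\varphi_k$ and $\partial_y\varphi_k$ are immediate from the definition. Finally, $\partial_p^2\varphi_k\ge-1$ and compact support in $I$ give $|\partial_p\varphi_k|\le1$.

THEOREM 2. *For each $n\ge2$ there are continuous semi-monotone multifunctions $T_1,T_2:\mathbb R^n\to kc(\mathbb R^n)$ and a number $\alpha_*<2/(n+2)$ such that*

(1) *$T_1$ has uniformly strongly convex values, and at almost every point it is $\alpha$-Hölder for no $\alpha>2/(n+2)$;*

(2) *at almost every point, $T_2$ is not $\alpha_*$-Hölder.*

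*Proof.* We construct both at once. Let $j$ be a large integer, and take $k=0$ for $T_1$ and $k=j$ for $T_2$. Put $\varepsilon=a^k$ and $\rho=c_1^j$, where $c_1>0$ is fixed in Step 2. All constants are independent of $j$ and $k$.

Step 1. We insert steep rises into the cells of generation $k$.

Write $p=(p_1,p'')$. Choose $\nu=\lfloor\varepsilon^{-1/2}\rfloor^{d-1}$ disjoint open cubes of side $\sqrt\varepsilon$ in $(0,1)^{d-1}$. In the $l$-th cube choose a smooth compactly supported function $\chi_l$, equal to $1$ at the center, with $|D^i\chi_l|\le C\varepsilon^{-i/2}$ for $i\le2$. Let $\chi_0\in C_c^\infty((-1,2)^{d-1})$ equal $1$ on $[0,1]^{d-1}$. When $d=1$, all these factors are $1$. Let $\chi\in C_c^\infty(I)$ equal $1$ on $[1/4,3/4]^3$. All the cutoffs take values in $[0,1]$.

Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For numbers $b_{wl}\in[1/3,2/3]$, put
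$$\delta_w=\frac\rho{\tau_w\theta_w},\qquad\zeta_{wl}(t,y,p_1)=\chi(t,y,p_1)\,H\Big(\frac{y-b_{wl}}{\delta_w}\Big),$$
$$\Psi(t,y,p)=\chi_0(p'')\varphi_k+c_0\varepsilon\sum_{|w|=k}\sum_{l=1}^\nu\chi_l(p'')\,\zeta_{wl}\circ\Gamma_w^{-1}.$$
Since $p_1>0$ on $I$, we have $Y\zeta_{wl}\ge-C$, however small $\delta_w$ is. Also $|\partial_{p_1}^i\zeta_{wl}|\le C$ for $i\le2$.

The terms of the double sum have disjoint supports. On one such support, (4.2) gives $Y\Psi\ge-1+(1-Cc_0)\varepsilon/\tau_w$ and
$$\langle D_p^2\Psi\,z,z\rangle\ge\Big(\frac\varepsilon{\theta_w^2}-1\Big)z_1^2-Cc_0\Big(\frac\varepsilon{\theta_w^2}z_1^2+|z''|^2\Big).$$
Elsewhere $\Psi=\chi_0\varphi_k$. Thus, for a small fixed $c_0$,
$$|\Psi|\le C,\qquad Y\Psi\ge-1,\qquad D_p^2\Psi\ge-C\,\mathrm{Id}.\tag{4.4}$$
When $k=0$, we also have $D_p^2\Psi\le C\,\mathrm{Id}$.

Step 2. We choose the positions $b_{wl}$.

Put $q=\nu\rho\Lambda^k\varepsilon^{-2}/6$. Fix $c_1$ so small that
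$$\delta_w\le\tfrac1{12},\qquad3\nu\sum_{|w|=k}\delta_w\le1,\qquad2\rho\sup|\partial_y\varphi_k|\le\tfrac12c_0\varepsilon,\qquad q\le2^{-j}.$$
This is possible because each requirement follows from an inequality $C^j\rho\le1$.

The first two coordinates $(\hat t,\hat y)$ of $\Gamma_w^{-1}(t,y,p_1)$ do not depend on $p_1$. Say that $(w,l)$ *hits* $(t,y)$ if $(\hat t,\hat y)\in[1/3,2/3]^2$ and $|\hat y-b_{wl}|\le\delta_w$. In that case the two points with the same $t$ and with $\hat y=b_{wl}\pm\delta_w$ lie within $2\rho$ of $(t,y)$. Take $p_1$ in the middle of the cell and $p''$ at the center of the $l$-th cube. Then the values of $\Psi$ at the two points differ by at least $c_0\varepsilon/2$.

Choose the $b_{wl}$ independently and uniformly. Let $\Sigma(t,y)\le1$ be the sum of $3\nu\delta_w$ over those $w$ for which $(\hat t,\hat y)\in[1/3,2/3]^2$. The point $(t,y)$ is hit with probability at least $1-e^{-\Sigma}\ge\Sigma/2$. By (4.1),
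$$\frac12\iint\Sigma\,dt\,dy=\frac12\sum_{|w|=k}3\nu\delta_w\frac{\tau_w^2\theta_w}9=q.$$
So we can fix the $b_{wl}$ in such a way that the set $G\subset(0,1)^2$ of points that are hit has area at least $q$.

Step 3. We use many directions to reach most points of $\mathbb R^n$.

Put $N=\lceil(j/q)^{1/d}\rceil$ and $\theta=1/(3N)$. Let $p^i$ run through $\{0,1/N,\dots,(N-1)/N\}^d$. Extend $\Psi$ periodically in $(t,y)$, with period $1$ in each variable. For $z_i\in[0,1]^2$, set
$$\Phi_j(x,p)=\theta^2\sum_i\Psi\Big(z_i+\Big(\frac t{\theta^2},\frac{\xi_1-p_1^it}{\theta^3}\Big),\ \frac{p-p^i}\theta\Big).$$
The summands have disjoint supports in $p$, contained in $|p|_\infty\le2$. Thus $\Phi_j$ has the same bounds on $Y$ and $D_p^2$ as $\Psi$. It is Lipschitz in $x$, and $|\Phi_j|\le C\theta^2$.

Choose the $z_i$ independently and uniformly. For fixed $x$, the probability that none of the first arguments lies in $G+\mathbb Z^2$ is at most $\exp(-qN^d)\le e^{-j}$. By Fubini's theorem, we can fix the $z_i$ so that these exceptional points $x$ have standard Gaussian measure at most $e^{-j}$.

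For every other $x$ there are $p$ and two points $x',x''$ within $r_j$ of $x$ such that
$$|\Phi_j(x',p)-\Phi_j(x'',p)|\ge E_j,\qquad\text{where } r_j=2\rho\theta^3,\quad E_j=\tfrac12c_0\varepsilon\theta^2.$$
We have $\theta^d\ge cq/j$ and $q\ge c\rho\Lambda^k\varepsilon^{-(n+2)/2}$. Consequently, for large $j$,
$$r_j\le Cj\Lambda^{-k}E_j^{(n+2)/2},\qquad e^{-Cj}\le E_j\le e^{-cj}.\tag{4.5}$$

Step 4. We sum over a sparse sequence of scales.

Since $r_j/E_j\to0$ and $\sup|\Phi_j|\to0$, we can choose $j_1<j_2<\cdots$ with $j_m\ge2^{m+1}$ and
$$2r_{j_m}\sum_{l<m}\operatorname{Lip}_x\Phi_{j_l}+2\sum_{l>m}\sup|\Phi_{j_l}|\le2^{-m-1}E_{j_m}.$$
Put $\Phi=\sum_m2^{-m}\Phi_{j_m}$. For $v=(v_0,v')$, define
$$h(x,v)=R|v|+\langle x,v\rangle+v_0\Phi(x,v'/v_0),$$
where the last term is $0$ if $v_0\le0$.

Consider first a partial sum in place of $\Phi$. Then $h$ is smooth for $v\ne0$, and
$$\langle v,\nabla_xh\rangle=|v|^2+v_0^2Y\Phi\ge0.$$
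The Hessian of $h(x,\cdot)$ at $v_p$ annihilates $v_p$. Its restriction to $\{v_0=0\}$ is $R\,D^2\sqrt{1+|p|^2}+D_p^2\Phi$. By (4.4), $h(x,\cdot)$ is therefore convex for a large fixed $R$. When $k=0$, so is $2R|\cdot|-h(x,\cdot)$.

Convexity and monotonicity along lines pass to the uniform limit. Thus $h$ is the support function of a continuous semi-monotone $T$, whose values are uniformly strongly convex when $k=0$.

By the Borel–Cantelli lemma, for almost every $x$ and all large $j$ in our sequence,
$$\sup_{|y-x|\le r_j}d_H(T(y),T(x))\ge cE_j/j.$$
If $T$ is $\alpha$-Hölder at such a point, (4.5) yields
$$E_j^{\,1-\alpha(n+2)/2}=O\big(j^{1+\alpha}\Lambda^{-\alpha k}\big).$$
For $k=0$ this is impossible when $\alpha>2/(n+2)$, because $E_j\le e^{-cj}$. For $k=j$ it is impossible even when $\alpha$ is slightly below $2/(n+2)$, because $E_j\ge e^{-Cj}$ and $\Lambda>1$. This proves the theorem.

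REMARK. The scaling $(\theta^2,\theta^3,\theta)$ is that of Kolmogorov's equation. Repeating one small gain on nested scales, as in Lemma 3, is in the spirit of Ornstein [**13**]. Here the gain comes from the term $\int\varphi_y\varphi_p$ in (4.3).

## 5. The exponent in high dimensions

In this section $C,c$ are absolute constants. We write $\omega$ for the volume of the Euclidean unit ball of $\mathbb R^d$, $g$ for a standard Gaussian vector in $\mathbb R^d$, and $K^\circ$ and $\|\cdot\|_K$ for the polar and the norm of an origin-symmetric convex body $K$. We use the following known results.

THEOREM 3. (See [**2**].) *Let $d\ge2$, and let $K\subset\mathbb R^d$ be an origin-symmetric convex body.*

(1) (Bourgain–Milman, Santaló) *$c^d\omega^2\le|K||K^\circ|\le\omega^2$.*

(2) (Rogers–Shephard) *$|W-W|\le4^d|W|$ for every convex body $W\subset\mathbb R^d$.*

(3) (Lewis, Figiel–Tomczak-Jaegermann, Pisier) *After an invertible linear change of $K$, we have $\mathbb E\|g\|_K=1$ and $\mathbb E\|g\|_{K^\circ}\le Cd\log d$.*

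(4) (Sudakov) *For $\varrho>0$, the body $K$ is covered by at most $\exp(C(\mathbb E\|g\|_{K^\circ}/\varrho)^2)$ Euclidean balls of radius $\varrho$ centered in $K$.*

(5) (Gaussian concentration) *If $f$ is $L$-Lipschitz and $s>0$, then $\mathbb P(f(g)>\mathbb Ef(g)+s)\le e^{-s^2/(2L^2)}$.*

Let $m:2K\to[-1,1]$ be continuous and convex, extended by $+\infty$, and let $0<a\le1$. For $p\in2K$, put
$$\Delta_p(w)=m(p+w)+m(p-w)-2m(p),\qquad S(p)=\{w:\Delta_p(w)\le a\},$$
$$W(p)=\{u:m(q)\ge m(p)+\langle u,q-p\rangle-a\ \text{ for all }q\}.$$
If $p\in\frac32K$, then $S(p)$ is a symmetric convex body contained in $2K$, and $W(p)\subset6K^\circ$.

LEMMA 4. *Let $H\subset K$. Suppose that measurable sets $B,B'$ satisfy $q\in B$ and $W(q)\subset B'$ whenever $p\in H$ and $q\in p+\frac1{40}S(p)$. Then $H$ is covered by at most*
$$(C/a)^{d/2}\Big(\frac{|B|}{|K|}+\frac{|B'|}{|K^\circ|}\Big)$$
*sets $p_j+\frac14S(p_j)$ with $p_j\in H$.*

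*Proof.* First,
$$\tfrac14S(p)\subset S(q)\subset2S(p)\qquad\text{for } p\in K,\ q\in p+\tfrac12S(p).\tag{5.1}$$
Indeed, on $p+S(p)$ the function $m$ exceeds a supporting affine function at $p$ by at most $a$. So $\Delta_q\le2a$ on $\frac12S(p)$, which gives the first inclusion. The second follows from $\Delta_p(w/2)\le\frac12\Delta_q(w)+\Delta_p(q-p)$.

Next we show that, for $q\in\frac32K$,
$$|W(q)|\ge(ca)^d\omega^2/|S(q)|.\tag{5.2}$$
Subtracting an affine function, we may assume $m\ge m(q)=0$. The support function of $W(q)$ is $w\mapsto\inf_{s>0}(m(q+sw)+a)/s$ (see [**15**, §23]). It is nonnegative, and it is at least $a/2$ when $m(q+w)>a/2$. If $w\notin S(q)$, the latter holds for $w$ or for $-w$. Hence $W(q)-W(q)\supset\frac a2S(q)^\circ$, and Theorem 3(1),(2) gives (5.2).

Put $Z_u=\{q':u\in W(q')\}$, which is a convex body. For $u\in W(q)$, put $U_u=(W(q)-u)\cap(u-W(q))$. If $z\in U_u$ and $q'\in Z_u$, adding the inequalities for $u+z\in W(q)$ and $u\in W(q')$ gives $\langle z,q'-q\rangle\le2a$. Santaló's inequality then gives $|Z_u||U_u|\le(2a)^d\omega^2$. Since $\int_{W(q)}|U_u|\,du=2^{-d}|W(q)|^2$, we obtain from (5.2)
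$$\int_{W(q)}\frac{du}{|Z_u|}\ge\frac{(ca)^d\omega^2}{|S(q)|^2}.\tag{5.3}$$

Now let $p_1,\dots,p_J\in H$ be such that the sets $p_j+\frac1{40}S_j$ are disjoint, where $S_j=S(p_j)$. Let $E$ be their union. Then $\sum|S_j|\le40^d|B|$. By (5.1) and (5.3),
$$|B'|\ge\int_{B'}\frac{|Z_u\cap E|}{|Z_u|}\,du=\int_E\int_{W(q)}\frac{du}{|Z_u|}\,dq\ge(ca)^d\omega^2\sum_j\frac1{|S_j|}.$$
The Cauchy–Schwarz and Santaló inequalities give
$$J^2\le(C/a)^d\,\frac{|B|}{|K|}\,\frac{|B'|}{|K^\circ|}.$$
Take such a family with $J$ maximal. For $p\in H$, the set $p+\frac1{40}S(p)$ meets some $p_j+\frac1{40}S_j$. By (5.1), $S(p)\subset8S_j$, so $p\in p_j+\frac9{40}S_j$. This proves the lemma.

THEOREM 4. *There is an absolute constant $C$ such that, for all sufficiently large $n$,*
$$\alpha_n\ge\frac2n\Big(1-\frac C{\log n}\Big).$$

*Proof.* Let $d$ be large, and put
$$a=d^{-1/20},\qquad\gamma=\frac1{\log d},\qquad\beta=1-2\gamma,\qquad\eta=\big\lceil(2d^{16})^{1/\gamma}\big\rceil^{-1}.$$
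Thus $2d^{16}\eta\le\eta^{1-\gamma}$ and $\log(1/\eta)=O(\log^2d)$.

For a symmetric convex body $K$, put $D_K=[-1,1]\times K$. Let $A(\varepsilon)\in[0,\infty]$ be the least constant such that
$$\big|\{x\in D_K:\operatorname{osc}(x+rD_K,p)>\varepsilon\text{ for some }p\in K\}\big|\le A(\varepsilon)\,r^\beta|D_K|$$
for all $K$, all $0<r\le1$, and all kinetic $F$ on $4D_K\times4K$ with $|F|\le1$. We shall prove
$$A(12a\varepsilon)\le M(1+A(\varepsilon)),\qquad M=(C/a)^{d/2}.\tag{5.4}$$
Since $A(2)=0$, this gives $A(2(12a)^i)\le(2M)^i$ for all $i$. As $A$ is nonincreasing, taking $K=[-1,1]^d$ gives (2.1) with
$$s=\frac{\log2M}{\log(1/(12a))}=\frac d2\Big(1+O\Big(\frac1{\log d}\Big)\Big).$$
The theorem then follows from Lemma 2. We prove (5.4) in four steps.

Step 1. We normalize $K$ and subdivide the domain.

Fix $K$ and $F$. The problem is unchanged when one invertible linear map is applied to both $\xi$ and $p$. So we may take $K$ as in Theorem 3(3). For any norm we have $\|w\|\le\sqrt{\pi/2}\,|w|\,\mathbb E\|g\|$. Hence $\|w\|_K\le2|w|$ and $K\subset[-d^2,d^2]^d$. By convexity, each $F(x,\cdot)$ is $2$-Lipschitz on $3K$ for $\|\cdot\|_K$.

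Consider nested grids of closed cubes with half-sides $\ell_k=\eta^k/d$, $k\ge0$. Let $\Omega$ be the union of the cubes of generation $0$ that meet $D_K$. We use only grid cubes $Q\subset\Omega$. The concentric triple $Q^*$ of such a cube lies in $2D_K$. Define functions of $p$ by
$$f_Q=\sup_{x\in Q^*}F(x,\cdot),\qquad e_Q=\inf_{x\in Q^*}F(x,\cdot).$$
Lemma 1, with $\lambda=3d^2$, $\delta=d^{-2}$ and $r=5\eta\ell$, gives the following.

(5.5) For each $p\in3K$, the proportion of the children $Q$ of a given cube with $f_Q(p)-e_Q(p)>d^{-2}$ is at most $d^{12}\eta$.

Regarding $u$ as a linear function, put
$$B(Q)=\{p\in2K:f_Q(p)-e_Q(p)>4a\},$$
$$B'(Q)=\Big\{u\in6K^\circ:\inf_{2K}(f_Q-u)-\inf_{2K}(e_Q-u)>a\Big\},$$
$$b(Q)=\frac{|B(Q)|}{|K|}+\frac{|B'(Q)|}{|K^\circ|}.$$

Step 2. Let $Q_0\supset Q_1\supset\cdots$ be the cubes containing a uniformly distributed point of $\Omega$. We claim that
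$$\mathbb E\,b(Q_k)\le C^d\eta^{(1-\gamma)k}.\tag{5.6}$$
By (5.5), $\mathbb P(p\in B(Q_k))\le(d^{12}\eta)^k\le\eta^{(1-\gamma)k}$. It remains to prove, for fixed $u\in6K^\circ$, that
$$\mathbb P(u\in B'(Q_k))\le e^{2d}\eta^{(1-\gamma)k}.\tag{5.7}$$
We do this by running a descent method as the cubes shrink.

Put $\sigma=d^{-1/10}$ and
$$F^e(x,p)=\min_{q\in3K}\{F(x,q)+2\|p-q\|_K\},\qquad\phi_x(p)=\mathbb E F^e(x,p+\sigma g)-\langle u,p\rangle.$$
The function $F^e(x,\cdot)$ is convex and $2$-Lipschitz for $\|\cdot\|_K$, and it equals $F(x,\cdot)$ on $3K$. Also $|F^e(x,p)-F^e(y,p)|\le2$. Thus $\phi_x$ is convex, and on $2K$ we have $|\phi_x-(F(x,\cdot)-u)|\le2\sigma$ and $|\phi_x|\le14$.

Call $Q$ *quiet at* $q\in2K$ if
$$\mathbb P_g\big(q+\sigma g\in3K,\ (f_Q-e_Q)(q+\sigma g)>d^{-2}\big)\le d^{-4}.$$
By (5.5) and Markov's inequality, the proportion of the children of a given cube that are not quiet at $q$ is at most $d^{16}\eta$.

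Theorem 3(5) gives $\mathbb P_g(q+\sigma g\notin3K)\le d^{-4}$. If $|p-q|\le\sigma$, the density of the law of $p+\sigma g$ with respect to that of $q+\sigma g$ has $L^2$ norm at most $e^{1/2}$. So if $Q$ is quiet at $q$, the Cauchy–Schwarz inequality gives
$$|\phi_x(p)-\phi_y(p)|\le3e^{1/2}d^{-2}\le1/d\qquad(x,y\in Q^*,\ |p-q|\le\sigma).\tag{5.8}$$

By Theorem 3(4), $2K$ is covered by at most $e^d$ balls of radius $N\sigma$ centered in $2K$, where $N=\lceil Cd^{3/5}\log d\rceil$. From each center run the following procedure through $Q_1,\dots,Q_k$. If $Q_i$ is quiet at the current point $q$, make a *move*: replace $q$ by a minimizer of $\phi_z$ on $\{p\in2K:|p-q|\le\sigma\}$, where $z$ is the center of $Q_i$. Otherwise keep $q$. Ties are broken by a fixed rule.

Put $R=\lceil d^{7/10}\rceil$. The point tested at $Q_i$ is determined by $Q_{i-1}$. Hence, for $k\ge R$, the probability that a given run makes at most $R$ moves is at most
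$$2^k(d^{16}\eta)^{k-R}\le\eta^{-R}\eta^{(1-\gamma)k}\le e^d\eta^{(1-\gamma)k}.$$
For $k<R$ the last bound exceeds $1$. So (5.7) will follow if we show that $u\notin B'(Q_k)$ whenever every run makes at least $R+1$ moves.

Assume this, and fix $y\in Q_k^*$. Let $\bar p$ minimize $\phi_y$ on $2K$. Consider a run starting within $N\sigma$ of $\bar p$. Let $q_i$ be its position after $i$ moves, and put $G_i=\phi_y(q_i)-\phi_y(\bar p)$. Since $|q_i-\bar p|\le(N+i)\sigma$, the point $q_i+(\bar p-q_i)/(N+i)$ is admissible at the next move. Convexity and (5.8) give
$$G_{i+1}\le\Big(1-\frac1{N+i}\Big)G_i+\frac2d,\qquad\text{so that}\qquad G_R\le\frac{28N}R+\frac{2R}d=O(d^{-1/10}\log d).$$
The cube at which move $R+1$ is made is quiet at $q_R$. Using (5.8) again, we get
$$f_{Q_k}(q_R)-\langle u,q_R\rangle\le\inf_{2K}(F(y,\cdot)-u)+G_R+\frac1d+4\sigma\le\inf_{2K}(F(y,\cdot)-u)+a.$$
Since $y\in Q_k^*$ was arbitrary, $u\notin B'(Q_k)$. This proves (5.7), and hence (5.6).

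Step 3. We cover the directions in which the oscillation has just become small.

Let $Q\subset P$ be grid cubes, possibly equal, and take $m=(f_Q+f_P)/2$ on $2K$. We claim that Lemma 4 applies, with $B(P)$ and $B'(P)$, to any subset of
$$H(P)=\{p\in K:f_P(p)-e_P(p)>5a\}.$$

Let $p\in H(P)$. Choose $y\in P^*$ with $F(y,p)<f_P(p)-5a$, and an affine function $l$ supporting $f_P$ at $p$. On $p+S(p)$ we have $F(y,\cdot)\le f_P\le l+2a$. For $q\in p+\frac1{40}S(p)$, convexity gives
$$F(y,q)-l(q)\le-\tfrac{39}{40}\cdot5a+\tfrac1{40}\cdot2a<-4a.$$
Thus $q\in B(P)$ and $m(q)>e_P(q)+2a$. If $u\in W(q)$, then
$$\inf_{2K}(f_P-u)\ge\inf_{2K}(m-u)\ge m(q)-\langle u,q\rangle-a>\inf_{2K}(e_P-u)+a.$$
So $u\in B'(P)$, and the claim is proved. Taking $P=Q$, we find in particular that
$$H(Q)\ne\emptyset\quad\Longrightarrow\quad(C/a)^{d/2}b(Q)\ge1.\tag{5.9}$$

Now let $P$ be the parent of $Q$. Cover $H(P)\setminus H(Q)$ by $J(Q)\le(C/a)^{d/2}b(P)$ sets $p_j+\frac14S_j$ as in Lemma 4. If $Q$ has generation $0$, cover $K\setminus H(Q)$ instead, using $m=f_Q$, $B=2K$ and $B'=6K^\circ$. By (5.6) and $\eta^{-1}\le e^d$,
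$$\mathbb E\,J(Q_i)\le(C/a)^{d/2}\eta^{(1-\gamma)i}\qquad(i\ge0).\tag{5.10}$$

Let $l_j$ be an affine function supporting $f_Q$ at $p_j$. For $x\in Q^*$ we have $F(x,\cdot)\le l_j+2a$ on $p_j+S_j$. Since $p_j\notin H(Q)$, we also have $F(x,p_j)\ge l_j(p_j)-5a$. Convexity and the symmetry of $S_j$ give
$$|F-l_j|\le12a\qquad\text{on }Q^*\times(p_j+S_j).\tag{5.11}$$

Step 4. We rescale these regions and add up.

Let $Q$ have generation $i$, and fix one of its sets $p_j+K'$, where $K'=\frac14S_j$. Since $m$ is $2$-Lipschitz, $\frac a{16}K\subset K'\subset\frac12K$. Put
$$\Theta(t,\xi)=(t,\xi+tp_j),\qquad D'=\Theta D_{K'},\qquad\tau=\frac{\ell_i}{8d^2}.$$
Then $\frac a{32}D_K\subset D'\subset2D_K$, and $x_0+4\tau D'\subset Q^*$ for $x_0\in Q$. By (5.11), the function
$$(x',p')\mapsto\frac{F(x_0+\tau\Theta x',\,p_j+p')-l_j(p_j+p')}{12a}$$
is kinetic and bounded by $1$ on $4D_{K'}\times4K'$.

A maximal packing shows that $Q$ is covered by sets $x_0+\tau D'$, $x_0\in Q$, of total volume at most $4^n|Q|$. In each of them apply the definition of $A(\varepsilon)$ with radius $r'=32r/(a\tau)\le d^4r\eta^{-i}$. If $r'>1$, use the whole volume instead. We obtain
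$$\big|\{x\in Q:\operatorname{osc}(x+rD_K,p)>12a\varepsilon\text{ for some }p\in p_j+K'\}\big|\le C^d(1+A(\varepsilon))(r\eta^{-i})^\beta|Q|.\tag{5.12}$$

Let $k$ be the least integer with $\eta^k\le r$. Suppose that $x\in D_K$ and $p\in K$ satisfy $\operatorname{osc}(x+rD_K,p)>12a\varepsilon$, and take nested cubes $Q_0\supset\dots\supset Q_k$ containing $x$. Either $p\in H(Q_k)$, or there is a first $i\le k$ with $p\notin H(Q_i)$. In the second case, $x$ belongs to one of the sets in (5.12).

We estimate the first case by (5.6) and (5.9), and the second by (5.10) and (5.12). The measure of all such $x$ is at most
$$(C/a)^{d/2}|\Omega|\Big(\eta^{(1-\gamma)k}+(1+A(\varepsilon))\,r^\beta\sum_{i\ge0}\eta^{\gamma i}\Big).$$
Here $|\Omega|\le2^n|D_K|$, $\eta^{(1-\gamma)k}\le r^\beta$ and $\eta^\gamma\le1/2$. This gives (5.4) and completes the proof.

Theorems 1, 2 and 4 together give the results announced in the introduction.

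COROLLARY. *For every $n\ge2$ we have $1/(n+1)\le\alpha_n<2/(n+2)$, and $n\alpha_n\to2$ as $n\to\infty$. For semi-monotone multifunctions with uniformly strongly convex values, the corresponding critical exponent equals $2/(n+2)$.*

REMARK. 1. The sets $S(p)$ are a functional form of Macbeath regions, and (5.1) corresponds to a lemma of Ewald, Larman and Rogers [**10**]. The idea of counting such regions through the volume product is that of Arya, da Fonseca and Mount [**3**].

2. Step 2 of the last proof borrows two devices from optimization. The use of one Gaussian distribution to control a smoothed function on a whole ball appears in Bubeck et al. [**5**]. Descent by repeated minimization over small balls is studied by Carmon et al. [**6**].

3. A multifunction $G$ with compact convex values is relaxed one-sided Lipschitz with constant $l$ exactly when $x\mapsto lx-G(x)$ is semi-monotone. So the Corollary holds for that class as well, for every real $l$.

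4. We leave open the exact value of $\alpha_n$, and whether the exponent $2/(n+2)$ itself is attained for uniformly strongly convex values.
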